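# Top-k Error with Linearly Ranked Ambiguous Labels: Algorithm and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ error is intended for data in which several labels fit one example, but calibration of a loss does not say what can be learned from such data efficiently. We study the following model. Every example has a bag of $k$ labels, repetitions allowed. An unknown linear classifier ranks these labels above all others, and the learner sees one random entry of the bag. This classifier has zero top-$k$ error.

We give a learner that returns one ranker with top-$s$ error at most $(1-1/k)^s+\epsilon$ for all $s$ simultaneously. It runs in time polynomial in the dimension, the number of classes, the bit size of the input and $1/\epsilon$, without a margin or any assumption on the feature distribution. Assuming subexponential hardness of Learning with Errors, no learner that is polynomial in these parameters and in $k$ can guarantee a constant improvement at any $s$. As $k$ grows, the best top-$k$ accuracy that can be guaranteed efficiently is then exactly $1-1/e$. We also prove an unconditional lower bound for statistical queries, and extend the results to cascade annotators, for whom the upper and lower bounds differ by a factor independent of $s$.

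## 1. Introduction

An image often shows several objects while its annotation names only one. This is the usual reason to allow a classifier more than one guess. Lapin, Hein and Schiele [16] posed two goals in this setting: a small top-$k$ error for one given $k$, and for all small $k$ at once. They showed that the softmax loss is calibrated for every $k$. They also pointed out that calibration concerns unrestricted score functions. With linear classifiers, a convex loss can be large on an example whose top-$k$ error is zero, and on their synthetic data a nonconvex loss was far better than every convex one they tried.

This leaves a basic question. Suppose the labels are ambiguous, and a linear classifier ranks the labels that fit each example above those that do not. How much of its top-$k$ accuracy can an efficient method recover, with any loss and any form of predictor?

We answer the question when the observed label is a random entry of a bag of $k$ labels and $k$ is large. An efficient learner can do as well as if each guess succeeded with probability $1/k$, given that the earlier guesses failed. Under a standard cryptographic assumption it cannot guarantee more, even when the linear classifier is almost always right on its first guess.

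**Related work.** Top-$k$ losses were proposed in [15, 16], building on the ordered weighted losses of [23]. Their calibration and excess risk were analyzed in [13, 18, 24]. The sample complexity of predicting a list is studied in [3, 22] without regard to running time. The list perceptron [20] is efficient, but assumes that the observed label has the highest score. Learning from one positive label per example is studied empirically in [4].

The closest results concern two classes with Massart noise of rate at most $\eta$. Diakonikolas, Gouleakis and Tzamos [6] reach error $\eta+\epsilon$. They minimize a leaky convex loss, use the solution only where its margin is large, and repeat, with outlier removal as in [1, 12]. Our splitting step extends their argument to rankings.

Error $\Omega(\eta)$ is necessary for efficient statistical query learners [8], and so is error close to $\eta$ [21]. Diakonikolas, Kane, Manurangsi and Ren [10] obtain the $\Omega(\eta)$ bound from Learning with Errors (LWE). We borrow the mixtures of periodic distributions from [8, 10], and the rejection sampling and deletion of boundary intervals from [10]. We need a version with one-sided noise that loses no constant factor, and we construct it below.

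With three or more classes, reaching the optimal error is hard for statistical queries even under random classification noise [11]. The recent robust multiclass learners of [7, 9] assume Gaussian or log-concave features.

| Labels | Achieved top-$s$ error | Lower bound | Range of the lower bound |
|---|---|---|---|
| $k$-bag | $(1-1/k)^s+\epsilon$ | $(1-1/k)^s-\epsilon$ | growing $k$ |
| $\theta$-cascade | $(1-\theta)^s/\theta+\epsilon$ | $(1-\theta)^s-\epsilon$ | every fixed $\theta$ |

*Table 1. Worst-case guarantees of efficient learners. The lower bounds hold under subexponential LWE, and unconditionally for statistical queries.*

**Contributions.** We give one algorithm that attains the upper bounds of Table 1 for all $s$ simultaneously (§3). It sorts the labels by repeatedly minimizing a variant of the top-$k$ hinge loss. Its output is a sequence of splitting rules, not a linear classifier. We then construct distributions on which every top-$s$ error is hard to improve (§4). We also show that the linear softmax classifier gives no comparable guarantee (§2.3).

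## 2. Top-k Error with Ambiguous Labels

The labels are $\mathcal Y=\{1,\dots,m\}$, and the features $x\in\mathbb Z^d$ have entries of absolute value at most $2^b$. The distribution of $x$ is arbitrary, and $p_y(x)=\Pr(Y=y\mid x)$. The parameters $k$ and $\theta$ below are rational, and their bit size is counted in $b$. We write $[P]$ for the indicator of $P$.

A *ranker* $h$ maps $x$ to an ordering of $\mathcal Y$. Its top-$s$ error $\operatorname{err}_s(h)$ is the probability that the observed label is not among the first $s$.

An unknown linear classifier $f(x)=W^\top x$ orders the labels as $\pi_1(x),\dots,\pi_m(x)$ by decreasing score, with ties broken by index. The domain is finite, so by appending a constant feature and perturbing $W$ we may assume that the scores are distinct.

### 2.1. Bags and Cascades

**Definition 1.** A distribution is a ***$k$-bag*** distribution if, given $x$, the label is a uniformly random entry of a $k$-tuple whose set of entries is $\{\pi_1(x),\dots,\pi_r(x)\}$ for some $r$. The tuple may be random and may depend on $x$ arbitrarily.

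One can think of the classes of $k$ objects in an image, or the votes of $k$ annotators. In every case $\operatorname{err}_k(f)=0$. The definition is closed under mixtures of the conditional distributions, and it covers two natural situations.

* **The support of $p(x)$ is $\{\pi_1,\dots,\pi_r\}$ and each of these labels has probability at least $1/k$.** Put each of them in the tuple once. Draw the other $k-r$ entries with probabilities proportional to $p_{\pi_i}-1/k$.
* **The label is always among the top $k$ and $p_{\pi_1}\ge\dots\ge p_{\pi_m}$.** Thus $f$ is top-$s$ Bayes optimal for every $s$. Here $p(x)$ is a mixture of uniform distributions on initial segments of length at most $k$.

Our second model is named after the cascade model of clicks [5]. An annotator goes down the ranking and stops at each label with an unknown probability of at least $\theta$.

**Definition 2.** For $\theta\in(0,1)$, a distribution is a ***$\theta$-cascade*** distribution if $p_{\pi_r}(x)\ge\theta\sum_{i\ge r}p_{\pi_i}(x)$ for all $x$ and $r$.

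For $m=2$ and $\theta>1/2$, this is Massart noise of rate $1-\theta$.

### 2.2. Achievable Error and Its Limits

**Theorem 1.** *There is a learner that, given $k$ (respectively $\theta$) and $\epsilon$, runs in time $\operatorname{poly}(d,m,b,1/\epsilon)$ and returns a deterministic ranker $h$ that can be evaluated in polynomial time. With probability at least $0.99$, for all $s\ge1$,*

$$
\operatorname{err}_s(h)\le
\begin{cases}
(1-1/k)^s+\epsilon & \text{on a $k$-bag distribution,}\\
(1-\theta)^s/\theta+\epsilon & \text{on a $\theta$-cascade distribution.}
\end{cases}
$$

We say that a learner *beats the rate $\theta_0$ by $\epsilon$* on a distribution if, with probability at least $1/2$, it returns a ranker with $\operatorname{err}_s\le(1-\theta_0)^s-\epsilon$ for at least one $s$. The ranker may be randomized and may have any form. For a polynomial-time learner, it must be possible to evaluate the ranker in polynomial time.

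**Assumption 1 (subexponential LWE).** *There are a constant $\beta\in(1/2,1)$, moduli $q\le\operatorname{poly}(n)$, and efficiently samplable distributions $\chi$ on the integers in $[-E,E]$, where $1\le E\le q/n^4$, with the following property. Let $u\in\{0,1\}^n$ be a uniform secret. No algorithm running in time $2^{n^\beta}$ distinguishes samples $(a,\langle a,u\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^n$ and $e\sim\chi$, from uniform samples with advantage $2^{-n^\beta}$ for all large $n$.*

The reductions in [2, 19] relate this binary-secret form to standard LWE.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\epsilon>0$.*

*(a) No learner running in time $\operatorname{poly}(d,m,b,k)$ beats the rate $1/k$ by $\epsilon$ on all $k$-bag distributions with $\operatorname{err}_1(f)\le\epsilon$. This holds along a sequence of instances with $k\to\infty$ and $k\le(\log_2 d)^2$.*

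*(b) For each fixed $\theta$, no polynomial-time learner beats the rate $\theta$ by $\epsilon$ on all $\theta$-cascade distributions with $\operatorname{err}_1(f)\le\epsilon$.*

A *statistical query* [14] asks for the expectation of a function $\phi(x,y)\in[-1,1]$, up to an adversarial additive error called the tolerance.

**Theorem 3.** *Fix $\epsilon>0$ and $C\ge1$. There is a $k_0$ such that, for every fixed $k\ge k_0$ and infinitely many $d$, no learner making $d^C$ statistical queries of tolerance $d^{-C}$ beats the rate $1/k$ by $\epsilon$ on all $k$-bag distributions with $\operatorname{err}_1(f)\le\epsilon$. The same holds for $\theta$-cascades and the rate $\theta$, for every fixed $\theta$. In these instances $m$ is constant and $b$ is polylogarithmic in $d$.*

The obstacle is purely computational. On these instances, minimizing the empirical top-1 error over linear classifiers gives error $2\epsilon$ from polynomially many examples.

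For cascades with $\theta\ge1/2$ we have $(1-\theta)^{s+1}/\theta\le(1-\theta)^s$. Under Assumption 1, Theorem 1 is then within one guess of optimal.

### 2.3. The Softmax Loss

Calibration does not yield Theorem 1. The following example adapts the binary counterexamples of [6, 17].

**Proposition 1.** *For all $m\ge3$ and $\epsilon\in(0,1)$, there is a $2$-bag distribution on which every linear minimizer of the expected softmax loss has top-$(m-2)$ error at least $1-\epsilon$.*

*Proof.* Draw distinct labels $i,j$ uniformly, let the bag be $(i,j)$, and put $g=2e_i+e_j$. The feature vector $(x',x'')\in\mathbb R^{2m}$ equals $(3g,0)$ or $(g,g)$ with probability $\epsilon/2$ each, and $(\tau g,-\tau g)$ otherwise. We take $1/\tau$ to be an integer, so the features can be rescaled to integers. The classifier $f=x'$ satisfies Definition 1.

The softmax loss is strictly convex in the scores modulo constants. Hence all minimizers induce the same rankings. Averaging over label permutations shows that it suffices to consider scores $\alpha x'+\alpha' x''$. Their risk is

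$$
\tfrac\epsilon2\big(R(3\alpha)+R(\alpha+\alpha')\big)+(1-\epsilon)R\big(\tau(\alpha-\alpha')\big),
\qquad R(z)=\ln(e^{2z}+e^z+m-2)-\tfrac32z .
$$

The function $R$ is nonnegative, strictly convex and coercive, and $R'(0)<0$. Its minimizer $z^*$ is therefore positive. As $\tau\to0$, the minimizer of the risk tends to $(z^*/3,\,2z^*/3)$. For small $\tau$ we thus have $\alpha<\alpha'$, so the labels $i,j$ are ranked last on all examples of the third kind. ∎

## 3. Optimization Method

The learner works like quicksort. It splits a set of labels into an upper and a lower part, then continues within each part. The data determine where a split is possible, so we need a bound that survives every choice of split.

### 3.1. Error Profiles

Let $\rho=1-\theta$. For each set size $n\ge2$ we define a *profile* $t_0,\dots,t_n$.

* If $n\le k$ for bags, or $n\rho^{n-1}\ge1$ for cascades, let $t_j=1-j/n$. We call this profile *trivial*.
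* Otherwise, for bags, let $t_j=\max\{0,1-j/k\}$.
* Otherwise, for cascades, let $t_j=\max\{\rho^j,(n-j)\rho^{n-1}\}$ for $j<n$, and $t_n=0$.

Every profile is convex with $t_0=1$ and $t_n=0$. In the last case, it is a maximum of convex sequences on $0,\dots,n-1$, and $t_{n-2}\ge2t_{n-1}$. In particular, $t_j\le1-j/n$ always holds.

The key property of both models is that they constrain the label within *every* subset of labels.

**Lemma 1.** *Let $G\subseteq\mathcal Y$ have size $n$ with a nontrivial profile. Let $U$ consist of the $j$ labels of $G$ ranked highest by $f(x)$, where $0<j<n$. Then*

$$\Pr(Y\in G\setminus U\mid x)\le t_j\Pr(Y\in G\mid x).$$

*Proof.* For bags, condition on the tuple. If it has an entry in $G\setminus U$, it contains every label of $U$. Then at least $j$ of its at most $k$ entries in $G$ lie in $U$.

For cascades, each label of $G$ has at least a $\theta$ fraction of the probability of the labels of $G$ ranked at or below it. Removing the top $j$ labels one at a time leaves at most a fraction $\rho^j\le t_j$. ∎

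Next we define the error that we aim for with $s$ guesses among $n$ labels. Put $\Phi(n,s)=1$ for $s\le0$ and $\Phi(n,s)=0$ for $s\ge n$. For $0<s<n$, put

$$
\Phi(n,s)=\min\{1-s/n,\;S(n,s)\},\qquad
S(n,s)=\begin{cases}(1-1/k)^s&\text{for bags,}\\ \sum_{i=s}^{n-1}\rho^i&\text{for cascades.}\end{cases}
$$

**Lemma 2.** *For $0<j<n$ and every integer $s$, we have $\Phi(j,s)\le\Phi(n-j,s-j)$ and*

$$(1-t_j)\,\Phi(j,s)+t_j\,\Phi(n-j,s-j)\le\Phi(n,s).$$

*Proof.* In the first inequality, the right side is $1$ if $s\le j$, and the left side is $0$ otherwise.

The second inequality is immediate unless $0<s<n$. Denote its left side by $H$. By the first inequality, $H$ does not decrease when $t_j$ is replaced by $1-j/n$. The first term in the definition of $\Phi$ then gives $H\le1-s/n$. It remains to show $H\le S(n,s)$.

*Bags.* Here $t_j\le\max\{0,1-j/k\}\le(1-1/k)^j$.

* If $s>j$, then $H=t_j\Phi(n-j,s-j)\le(1-1/k)^s$.
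* If $s\le j\le k$, then $H\le1-(1-t_j)s/j\le1-s/k\le(1-1/k)^s$.
* If $s\le j$ and $j>k$, then $H=\Phi(j,s)\le(1-1/k)^s$.

*Cascades.* Note that $S(n,s)\ge(n-s)\rho^{n-1}$. For a trivial profile this is at least $1-s/n$, and we are done. Otherwise there are three cases.

* If $s\le j$, then $H\le t_j+\Phi(j,s)\le S(n,j)+S(j,s)=S(n,s)$.
* If $s>j$ and $t_j=\rho^j$, then $H\le\rho^jS(n-j,s-j)=S(n,s)$.
* If $s>j$ and $t_j=(n-j)\rho^{n-1}$, then $H\le t_j\frac{n-s}{n-j}=(n-s)\rho^{n-1}\le S(n,s)$. ∎

### 3.2. Leaky Top-k Loss

Fix a small $\delta>0$ and suppose that $t_{n-1}<1/n-\delta$. The sequence $1-j/n-t_j$ is concave, vanishes at $0$, and exceeds $\delta$ at $n-1$. It is therefore at least $\delta/n$ for $0<j<n$. Define

$$\bar t_j=(1-\delta)t_j+\delta(1-j/n),\qquad \sigma=\frac{\delta^2}{2m}.$$

Then $\bar t$ is convex, and $t_j+2\sigma\le\bar t_j\le t_j+\delta$ for $0<j<n$.

Let $g$ be a score vector. Write $g_{(1)}\ge\dots\ge g_{(n)}$ for its values on $G$, and $\operatorname{rank}(y)$ for the position of $y\in G$ in this order, with ties broken by index. We use the loss

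$$
L(y,g)=\sum_{j=1}^n(\bar t_{j-1}-\bar t_j)\,g_{(j)}-g_y+\sigma\,(g_{(1)}-g_{(n)}). \tag{1}
$$

For bags and $\delta=0$, this is the top-$k$ hinge loss of [15, 16] without the margin and without the truncation at zero.

The weights $\bar t_{j-1}-\bar t_j$ are nonnegative and nonincreasing. The first term of (1) is thus a nonnegative combination of the functions

$$g_{(1)}+\dots+g_{(j)}=\min_z\Big\{jz+\sum_{y\in G}\max\{0,g_y-z\}\Big\}.$$

Hence $L$ is convex and positively homogeneous, and it has a linear programming representation of polynomial size.

Summation by parts gives

$$
L(y,g)=\sum_{j=1}^{n-1}(g_{(j)}-g_{(j+1)})\big([\operatorname{rank}(y)>j]-\bar t_j+\sigma\big). \tag{2}
$$

By Lemma 1, the true scores $f=f(x)$ therefore satisfy

$$
\mathbb E\big[L(Y,f)\mid x,\,Y\in G\big]\le-\sigma\,(f_{(1)}-f_{(n)})<0. \tag{3}
$$

### 3.3. The Splitting Step

**Proposition 2.** *Let $G(x)$ be a set of $n\ge2$ labels, defined on some set of inputs. Let $Q$ be the distribution of $(x,y)$ conditioned on $y\in G(x)$. From samples of $Q$ and their sets $G(x)$, one can find a region $R$, an index $0<j<n$, and sets $U(x)\subset G(x)$ of size $j$ such that, with probability at least $1-\nu$,*

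$$Q(x\in R)\ge\kappa,\qquad Q\big(y\notin U(x)\mid x\in R\big)\le t_j+2\delta .$$

*The running time, the time to evaluate $R$ and $U$, and $1/\kappa$ are polynomial in $d,m,b,1/\delta,\log(1/\nu)$.*

*Proof.* Suppose first that $t_{n-1}\ge1/n-\delta$. This includes all trivial profiles. List $G(x)$ by index, and find the position at which the label occurs least often in a sample. Let $U(x)$ omit that position, and let $R$ contain all inputs. With high probability the error is at most $1/n+\delta\le t_{n-1}+2\delta$.

In the remaining case §3.2 applies. Draw $N$ examples from $Q$. For $V\in\mathbb R^{d\times m}$, let $r_i(V)$ be the difference between the largest and the smallest score of $V^\top x_i$ on $G(x_i)$.

**Removing outliers.** Let $D=dm$ and identify $V$ with a vector $v\in\mathbb R^D$. Let $M(x)$ be the positive semidefinite integer matrix for which $v^\top M(x)v$ is the sum of squared score differences over all pairs in $G(x)$. With $M_i=M(x_i)$,

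$$r_i(V)^2\le v^\top M_iv\le m^2r_i(V)^2,\qquad \sum_i\operatorname{tr}M_i\le\Lambda:=Nm^2d\,4^b .$$

Set $\vartheta=6D^2\lceil\log_2\Lambda\rceil/N$. Start with $I=\{1,\dots,N\}$ and maintain

$$A=\Lambda^{-D}\,\mathrm{Id}+\sum_{i\in I}M_i .$$

While some $i\in I$ has $\operatorname{tr}(A^{-1}M_i)>\vartheta$, remove it.

Each removal multiplies $\det A$ by at most $e^{-\vartheta}$, and $\Lambda^{-D^2}\le\det A\le\Lambda^{2D}$ throughout. So at most $N/2$ examples are removed. Since $A$ only decreases, the final $I$ consists exactly of the examples with $\operatorname{tr}(A^{-1}M_i)\le\vartheta$ for the final $A$.

The nonzero eigenvalues of $\bar M=\sum_{i\in I}M_i$ are at most $\Lambda$, and their product is a positive integer. Each is therefore at least $\Lambda^{-D}$. Projecting $v$ onto the range of $\bar M$ does not change $v^\top M_iv$ for $i\in I$. After this projection,

$$v^\top M_iv\le\vartheta\, v^\top Av\le2\vartheta\, v^\top\bar Mv .$$

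Hence $\max_I r_i^2\le2\vartheta m^2\sum_I r_i^2$. With $\Gamma=2\vartheta m^2N$, it follows that for every $V$,

$$
\max_{i\in I}r_i(V)\le\frac\Gamma N\sum_{i\in I}r_i(V). \tag{4}
$$

Note that $\Gamma$ depends on $N$ only logarithmically.

**Solving the convex problem.** The set $I$ depends only on the $x_i$. Given these, the losses $L(y_i,W^\top x_i)$ are independent, and the $i$-th lies in an interval of length $r_i(W)>0$. By (3), (4) and Hoeffding's inequality, their sum over $I$ is negative except with probability $e^{-2\sigma^2N/\Gamma}$. By homogeneity, linear programming then finds a $V$ with

$$\sum_{i\in I}L(y_i,V^\top x_i)\le-1 .$$

**Choosing the split.** Let $\Delta_j(x)$ be the gap between the $j$-th and $(j+1)$-th scores of $V^\top x$ on $G(x)$. Let $U_j(x)$ consist of the top $j$ labels of $G(x)$ under these scores. By (2),

$$
\sum_{j=1}^{n-1}\sum_{i\in I}\Delta_j(x_i)\big(\bar t_j-[y_i\notin U_j(x_i)]\big)>\sigma\sum_{i\in I}r_i(V).
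$$

In particular $r=\max_I r_i(V)$ is positive. Write $\Delta_j(x_i)=\int_0^r[\Delta_j(x_i)>\tau]\,d\tau$ and apply (4). For some $j$ and $\tau\ge0$,

$$
\frac1N\sum_{i\in I}[\Delta_j(x_i)>\tau]\big(\bar t_j-[y_i\notin U_j(x_i)]\big)\ge\frac{\sigma}{m\Gamma}=:3\kappa. \tag{5}
$$

We find such a pair by trying zero and all observed gaps for $\tau$. Return $U=U_j$ and

$$R=\{x:\operatorname{tr}(A^{-1}M(x))\le\vartheta,\ \Delta_j(x)>\tau\}.$$

**Generalization.** Consider the events $\{x\in R\}$ and $\{x\in R,\ y\notin U(x)\}$. For a fixed example and a fixed $j$, both are decided by the signs of $O(m^2)$ affine functions of the parameters $(A^{-1},V,\tau)$. They therefore induce at most $(Nm)^{O(D^2)}$ patterns on $2N$ examples.

By the Vapnik–Chervonenkis inequality, a polynomial $N$ makes all their frequencies accurate to within $\kappa$. Then (5) gives

$$\bar t_j\,Q(x\in R)-Q\big(x\in R,\ y\notin U(x)\big)\ge\kappa .$$

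Both claims follow, since $\bar t_j\le\min\{1,t_j+\delta\}$. ∎

### 3.4. From Splits to a Ranking

*Proof of Theorem 1.* Let $\delta=\epsilon/(5m)$. We maintain a sequence of rules that assigns to each $x$ an ordered partition of $\mathcal Y$ into blocks. Initially there is one block. A block has *type* $(\ell,n)$ if it contains $n$ labels and is preceded by $\ell$ labels. Each $x$ has at most one block of each type. The *mass* of a type is the probability that the observed label lies in a block of that type.

Process the types with $n\ge2$ in order of decreasing $n$. For the current type, repeat the following steps with fresh samples.

1. Estimate its mass to within $\delta/m^2$. If the estimate is below $2\delta/m^2$, go to the next type.
2. Apply Proposition 2, where $G(x)$ is the block of this type.
3. For $x\in R$, replace that block by $U(x)$ followed by $G(x)\setminus U(x)$.

At the end, order the labels within each remaining block by index.

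In step 2 the mass is at least $\delta/m^2$, so $Q$ can be sampled by rejection. Each round multiplies the mass by at most $1-\kappa$ and creates only smaller blocks. The number of rounds is therefore polynomial. For a suitably small $\nu$, all steps succeed with probability at least $0.99$. At the end, the observed label lies in a singleton block except with probability $3\delta$.

Fix any $s$, and let $\Psi=\mathbb E\,\Phi(n,s-\ell)$, where $(\ell,n)$ is the type of the block containing the observed label. Initially $\Psi=\Phi(m,s)$. By Lemma 2 and Proposition 2, a round increases $\Psi$ by at most $2\delta$ times the probability that it splits this block. The block of any one label is split fewer than $m$ times. Thus at the end $\Psi\le\Phi(m,s)+2m\delta$.

For a singleton block, $\Phi(1,s-\ell)$ is exactly the indicator of a top-$s$ error. Therefore

$$\operatorname{err}_s(h)\le\Phi(m,s)+2m\delta+3\delta\le\Phi(m,s)+\epsilon .$$

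The algorithm does not depend on $s$, and $\sum_{i\ge s}\rho^i=\rho^s/\theta$. ∎

## 4. Hard Example

We give each class a hidden random bit, and let the label be the first class whose bit is $1$. An efficient learner cannot read the bits, so to it the label looks geometrically distributed. A linear classifier can read almost all of them. Its rare mistakes are one-sided: it may rank a class highly whose bit is uncertain. We arrange that such a class still has enough conditional probability to belong in the bag.

The notation of this section is independent of §3. The symbols $n,q,E,\chi$ are as in Assumption 1, although its hardness is used only in the proof of Theorem 2.

### 4.1. Hiding One Bit

Fix a rational constant $\gamma\in(0,1/20]$ and an integer $1\le T\le n$. Throughout, $n$ is sufficiently large. Put

$$K=\lfloor q/n\rfloor,\qquad X=\frac{K}{4Tq},\qquad Z=\frac{4Tq}{\gamma},$$

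$$F=E+n,\qquad L_0=\lceil2F/\gamma\rceil,\qquad L=L_0+F,\qquad L_1=L_0+2F .$$

Since $q\ge n^4E$, we have $TL/K=O(1/n)$.

Let $I_1=[1,\,1+2(1+\gamma)X]$. To obtain $I_0$, start from its central subinterval of length $2X$. Delete every $\lambda$ for which $\lambda(1+K/(qJ))$ is within $16XL/K$ of an endpoint of $I_1$, for some integer $J$ with $1\le|J|\le12T/\gamma$. This deletes $O(T/\gamma)$ intervals of length $O(XL/K)$, so

$$|I_0|\ge2(1-\gamma)X\ge(1-\gamma)^2|I_1|. \tag{6}$$

Let $B$ be the set of $a\in\mathbb Z^n$ with $\|a\|_\infty\le(1-2/n)q/2$, and let $\mu$ be uniform on $B$. Then $|B|\ge q^n/50$. Since $I_1\subset[1,1+1/n]$, the coordinatewise map $a\mapsto\lfloor\lambda a\rfloor\bmod q$ is injective on $B$ for every $\lambda\in I_1$.

**Sampling.** To encode a bit $c$, repeat the following trial until it succeeds.

1. Draw $\lambda$ uniformly from $I_c$ and $\alpha$ uniformly from $\{-L_c,\dots,L_c\}$.
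2. Take a fresh input sample $(a',v)\in\mathbb Z_q^{n+1}$.
3. If $v\equiv cK+\alpha$ and $a'\equiv\lfloor\lambda a\rfloor$ for some $a\in B$, output $a$.

As a function of $\lambda$, the rounding map has polynomially many rational breakpoints. A trial can thus be implemented in polynomial time with error $2^{-n}$.

On uniform input, a trial succeeds with probability $p^*=|B|q^{-n-1}\ge1/(50q)$, and the output has law $\mu$ for either bit. On LWE input with secret $u$, a trial outputs $a$ with probability $p^*\mu(a)\,\omega_c(a)$, where

$$\omega_c(a)=q\Pr_{\lambda,\alpha,e}\big(\langle\lfloor\lambda a\rfloor,u\rangle+e\equiv cK+\alpha\big)\le q .$$

**Lemma 3.** *For each bit $c$ and each function $\phi:B\to[-1,1]$,*

$$\Pr_u\Big(\big|\mathbb E_\mu[(\omega_c-1)\phi]\big|>2^{-n/4}\Big)\le50q^2\,2^{-n/2}.$$

*Proof.* Let $r_u(a',v)=q\chi(v-\langle a',u\rangle)$ be the LWE density with respect to the uniform measure. For $u\ne u'$, the pair $(v-\langle a',u\rangle,\ v-\langle a',u'\rangle)$ is uniform on $\mathbb Z_q^2$. So the functions $r_u-1$ are orthogonal, and their squared norms are at most $q$.

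Let $g(a',v)$ be the expectation over $\lambda,\alpha$ of $\phi(a)$ if the trial succeeds, and of $0$ otherwise. Then $\|g\|^2\le p^*$ and $\langle r_u-1,g\rangle=p^*\,\mathbb E_\mu[(\omega_c-1)\phi]$. Bessel's inequality gives

$$\mathbb E_u\big(\mathbb E_\mu[(\omega_c-1)\phi]\big)^2\le q\,2^{-n}/p^*\le50q^2\,2^{-n}.$$

The claim follows from Markov's inequality. ∎

The next lemma shows how much a low-degree polynomial can read, given the secret.

**Lemma 4.** *There is a univariate polynomial $\psi$ of degree at most $52T/\gamma$, with no integer roots, such that for all $u$ and $a\in B$, with $z=\langle a,u\rangle$:*

1. *if $\psi(z)<0$, then $\omega_1(a)=0$;*
2. *if $\psi(z)>0$, then $\omega_1(a)\ge(1-\gamma)^3\omega_0(a)$;*
3. *if $\psi(z)>0$ and $|z|<Tq$, then $\omega_0(a)=0$.*

*Proof.* Define

$$
S_c(z)=\{\lambda\in I_c:\operatorname{dist}(\lambda z-cK,\,q\mathbb Z)\le L\},
$$

$$
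O=\{z\in\mathbb R:\operatorname{dist}(\lambda z-K,\,q\mathbb Z)\le2L\text{ for some }\lambda\in I_1\}.
$$

The integer $\langle\lfloor\lambda a\rfloor,u\rangle+e$ is within $F$ of $\lambda z$. Averaging over $\alpha$ therefore gives

$$
\omega_0(a)\le\frac{q\,|S_0(z)|}{(2L_0+1)|I_0|},\qquad
\omega_1(a)\ge\frac{q\,|S_1(z)|}{(2L_1+1)|I_1|}. \tag{7}
$$

Also $\omega_1(a)=0$ unless $z\in O$, because $L_1+F\le2L$.

The set $O$ is a union of intervals, one for each multiple $qJ$. Only those with $|J|\le12T/\gamma$ can meet $[-Z,Z]$. The integers outside $O\cup\{|z|\ge Z\}$ thus form at most $26T/\gamma$ maximal runs of consecutive integers. Let $\psi$ be monic, with a root at the half-integer just beyond each end of each run. At integers, $\psi$ is positive exactly on $O\cup\{|z|\ge Z\}$. This proves item 1.

For the other items, we show that

$$
\psi(z)>0\ \text{ and }\ \lambda\in S_0(z)\quad\Longrightarrow\quad |z|\ge Tq\ \text{ and }\ \lambda+K/z\in I_1. \tag{8}
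$$

If $|z|\ge Z$, this holds because $|K/z|\le\gamma X$. Otherwise $z\in O$, so there are $\lambda'\in I_1$ and integers $J,J'$ with

$$|\lambda z-qJ|\le L,\qquad|\lambda'z-K-qJ'|\le2L .$$

Since $|(\lambda'-\lambda)z|\le3XZ=3K/\gamma$, we get $q|J-J'|\le3K/\gamma+K+3L<q$. Thus $J=J'$ and

$$|(\lambda'-\lambda)z-K|\le3L\le K/4 .$$

As $|\lambda'-\lambda|\le3X$, it follows that $|z|\ge K/(4X)=Tq$. Consequently $1\le|J|\le12T/\gamma$, and

$$
\Big|\lambda+\frac Kz-\lambda'\Big|\le\frac{3L}{|z|}\le\frac{12XL}K,\qquad
\Big|\frac Kz-\frac{\lambda K}{qJ}\Big|\le\frac{L}{|z|}\le\frac{4XL}K .
$$

If $\lambda+K/z$ were outside $I_1$, an endpoint of $I_1$ would lie between it and $\lambda'$. That endpoint would be within $16XL/K$ of $\lambda(1+K/(qJ))$, so $\lambda$ would have been deleted from $I_0$. This proves (8).

Item 3 follows from (7) and (8). For item 2 we may assume that $S_0(z)$ is nonempty. By (8), translation by $K/z$ maps $S_0(z)$ into $S_1(z)$. Now use (6), (7) and $(2L_0+1)/(2L_1+1)\ge1-\gamma$. ∎

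### 4.2. From Bits to Labels

Let $\theta_0$ be the rate to be beaten. For cascades, $\theta_0=\theta$. For bags, take $k\ge2$, $\theta_0=1/k$ and $\theta=(1+3\gamma)/k$. Define $\theta'$ and $m$ by

$$
\frac{\theta'}{1-\theta'}=(1-\gamma)^{-4}\frac{\theta}{1-\theta},\qquad m=1+\big\lceil\theta_0^{-1}\ln(1/\gamma)\big\rceil .
$$

Choose independent secrets $u_1,\dots,u_{m-1}$. An example is generated as follows.

1. For each $j<m$, independently draw a bit $c_j$ with $\Pr(c_j=1)=\theta'$, and encode it as $a_j$ under the secret $u_j$.
2. Let $y$ be the smallest $j$ with $c_j=1$, or $m$ if there is none.
3. Let $x$ list, for each $j$, all monomials in $a_j$ of degree at most $D=\lfloor52T/\gamma\rfloor$.

Thus $d=(m-1)\binom{n+D}{D}$ and $b=O(D\log q)$. We call this the *planted* distribution. The *null* distribution is obtained by encoding with uniform input samples instead.

Call a secret *good* if $|\mathbb E_\mu\omega_c-1|\le2^{-n/4}$ for both bits. By Lemma 3, a secret is good except with probability $2^{-n/3}$. Put $\zeta=4q\,e^{-2T^2/n}$.

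**Proposition 3.** *Suppose that all secrets are good and $m\zeta\le1$. Then the planted distribution is a $\theta$-cascade distribution with $\operatorname{err}_1(f)\le m\zeta$. With the parameters for bags, it is within total variation distance $(m\zeta)^{\gamma k}$ of a $k$-bag distribution with $\operatorname{err}_1(f)\le m\zeta$.*

*Proof.* Let $z_j=\langle a_j,u_j\rangle$ and $\eta_j=\Pr(c_j=1\mid a_j)$. Call $j<m$ *positive* if $\psi(z_j)>0$, and *masked* if $|z_j|\ge Tq$. Given $c_j=c$, the vector $a_j$ has density $\omega_c/\mathbb E_\mu\omega_c$ with respect to $\mu$. Lemma 4 and Bayes' rule give three facts:

* $\eta_j=0$ if $j$ is not positive;
* $\eta_j\ge\theta$ if $j$ is positive;
* $\eta_j=1$ if $j$ is positive and not masked.

The density of $a_j$ is at most $2q$. By Hoeffding's inequality under $\mu$, each label is masked with probability at most $\zeta$, independently of the others.

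Set $f_j(x)=M^{m-j}\psi(z_j)$ for $j<m$, and $f_m=0$. These scores are linear in $x$. For large $M$, they rank the positive labels first in order of index, then $m$, and then the rest. Moreover,

$$p_j(x)=\eta_j\prod_{i<j}(1-\eta_i),\qquad \eta_m:=1 .$$

This is a $\theta$-cascade. If no label is masked, then $y=\pi_1(x)$. Hence $\operatorname{err}_1(f)\le m\zeta$.

For bags, fix an $x$ with at most $\gamma k$ masked labels. Independently declare each positive label *final* with probability $(\eta_j-\theta)/(1-\theta)$, and declare $m$ final. Go down the ranking, stopping surely at a final label and with probability $\theta$ at any other. This produces the distribution $p(x)$.

Given the declarations, the support is the initial segment that ends at the first final label. All earlier labels in this segment are masked. Every label in the segment therefore has probability at least

$$\theta(1-\theta)^{\lfloor\gamma k\rfloor}\ge\theta(1-\gamma k\theta)=\frac{(1+3\gamma)(1-\gamma-3\gamma^2)}{k}\ge\frac1k .$$

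By §2.1, $p(x)$ satisfies Definition 1.

More than $\gamma k$ labels are masked with probability at most $(m\zeta)^{\gamma k}$. On those inputs, replace the label by $\pi_1(x)$. The result is an exact $k$-bag distribution, and $\operatorname{err}_1(f)$ does not increase. ∎

**Lemma 5.** *Under the null distribution, every ranker has $\operatorname{err}_s\ge(1-\theta_0)^s-O(\gamma)$ for all $s$. The implied constant is absolute.*

*Proof.* The label is independent of $x$, and $\Pr(y=j)=\theta'(1-\theta')^{j-1}$ for $j<m$. The error is thus at least

$$(1-\theta')^s-(1-\theta')^{m-1}\ge(1-\theta')^s-\gamma .$$

The odds of $\theta'$ are $g$ times those of $\theta_0$, where $1\le g\le1+O(\gamma)$. Bernoulli's inequality gives $1-\theta'\ge(1-\theta_0)^g$. It also gives $w^g\ge w-(g-1)$ for $w\in[0,1]$. Apply this with $w=(1-\theta_0)^s$. ∎

### 4.3. Lower Bounds

Fix $\gamma$ so that the $O(\gamma)$ term in Lemma 5 is at most $\epsilon/2$.

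*Proof of Theorem 2.* Take $T=\lceil n^{\beta'}\rceil$ with $1/2<\beta'<\beta$. For part (a), take $k=n$. Then $m=O(n)$, $m\zeta\to0$, and

$$\sqrt n\le\log_2d=O(T\log n)=o(n^\beta).$$

In part (a), we have $k\le(\log_2d)^2$, and the distance in Proposition 3 is at most $2^{-n}$.

Suppose that a polynomial-time learner beats the rate $\theta_0$ by $\epsilon$. Consider $m-1$ sample sources that are either all uniform or all LWE with independent secrets. Generate examples from them as in §4.2, allowing $100qn$ trials per encoding. With uniform input or a good secret, an encoding fails with probability at most $e^{-n}$.

Run the learner, enforcing its time bound and that of its ranker. Estimate all $m$ top-$s$ errors to within $\epsilon/8$ on fresh examples, with failure probability at most $1/100$. Accept if some estimate is at most $(1-\theta_0)^s-3\epsilon/4$.

With uniform sources, Lemma 5 bounds the acceptance probability by $1/100+o(1)$. With LWE sources, all secrets are good with probability $1-o(1)$. Only $2^{o(n^\beta)}$ examples are drawn, so by Proposition 3 they are jointly within total variation distance $o(1)$ of examples from a valid instance. The acceptance probability is then at least $1/2-1/100-o(1)$.

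Replace the sources one at a time, simulating the others. This gives a distinguisher for a single source with advantage $\Omega(1/m)$ and running time $2^{o(n^\beta)}$, contrary to Assumption 1. ∎

*Proof of Theorem 3.* Take $q=n^4$, $E=1$ and $e=0$. Let $T=\lceil\xi n\rceil$, where the constant $\xi=\xi(\gamma,C)>0$ is so small that $d^C\le2^{n/20}$ for large $n$. Then $m\zeta\le2^{-\xi^2n}$. For $k\ge k_0=1/(\gamma\xi^2)$, the distance in Proposition 3 is at most $2^{-n}$.

Fix a query $\phi$ and view it as a function of the independent pairs $(a_j,c_j)$. Pass from the null to the planted distribution one pair at a time. At step $j$, averaging over the other pairs leaves a bounded function of $(a_j,c_j)$ that does not depend on $u_j$. Apply Lemma 3 to this function and to the constant $1$, for both bits. The step changes the expectation by at most $2\cdot2^{-n/4}$, except with probability $2^{-n/3}$ over $u_j$.

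Hence, except with probability $m2^{-n/3}$, all secrets are good and the null expectation of $\phi$ is within $2m2^{-n/4}+2^{1-n}\le d^{-C}$ of its expectation under the instance from Proposition 3.

Now fix the learner's random choices and answer every query by its null expectation. The queries and the resulting ranker are independent of the secrets. Take a union bound over the $d^C$ queries and the $m$ functions that give the ranker's top-$s$ errors. With probability $1-o(1)$ over the secrets, all answers are within the tolerance and, by Lemma 5,

$$\operatorname{err}_s\ge(1-\theta_0)^s-\epsilon/2-d^{-C}\qquad\text{for all }s .$$

Averaging over the learner's random choices gives a valid instance on which it fails with probability greater than $1/2$. ∎

## 5. Conclusion

When a linear classifier ranks a bag of $k$ labels above the rest, one efficiently learned ranker has top-$s$ error at most $(1-1/k)^s+\epsilon$ for every $s$. Under subexponential LWE, no learner polynomial in all parameters can guarantee a constant improvement. In this model, repeated use of a convex top-$k$ loss is therefore optimal in the worst case as $k$ grows, whereas the linear softmax classifier can fail almost completely.

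Two gaps remain. For a small fixed bag size such as $k=2$, our lower bounds do not exclude a better polynomial-time learner. For cascades, the upper and lower bounds differ by the factor $1/\theta$.
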